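\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\me}{m_{\mathrm{eff}}}\newcommand{\pe}{p_{\mathrm{eff}}}
\DeclareMathOperator{\Ran}{Ran}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{Protected Repair at Bounded Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

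\begin{abstract}
Acquired features can make a protected repair feasible or cheaper, but a learner has room for only some of them. Wang's compensation theorem gives the reachable targets and their minimum cost when every acquired feature is writable. We remove that assumption and determine how many features are needed. Suppose that $m$ responses are protected and $p$ are to be repaired. We ask for one selection of features, rescaled within the original gain budget, that reaches every previously reachable target with exact protection and at most $(1-\eps)^{-1}$ times the cost. The worst-case number of features is
$\Theta\bigl(m\min\{p,\eps^{-1}\}+p\min\{p,\eps^{-2}\}\bigr)$,
with absolute constants and no rank assumptions. At $\eps=0$ it is exactly $mp+p(p+1)/2$. For fixed $\eps>0$ and $p\to\infty$, it is asymptotic to $(\sqrt{p+\eps m}+\sqrt{(1-\eps)p})^2/\eps^2$, uniformly in $m$. A deterministic greedy rule attains the last bound, with $m$ and $p$ replaced by effective dimensions computed from the compensation matrices. The lower bounds hold for every selection rule and every choice of gains.
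\end{abstract}

\section{Introduction}
A feature that helps to repair one response usually disturbs others. If those others are protected, further coefficients must cancel the disturbance, and the features carrying these coefficients also occupy capacity. This paper asks how much capacity is needed to keep the benefit of an acquisition, and how that amount divides between protection and repair.

The starting point is the compensation theorem of Wang \cite[Theorem~5.3]{wang}. It describes the protected repairs available after acquisition by a single Gram matrix $G_+$. The range of $G_+$ is the reachable space, and its pseudoinverse gives the minimum coefficient cost. The theorem assumes that the whole acquired block is writable, whereas the renewal mechanisms of the same paper have a fixed number of slots. A sequel extends the formula to weighted Hilbert spaces and regular nonlinear charts, again with the whole block writable \cite[Theorems~3.1 and~4.1]{wang2}. It also shows that features can be useful together while every proper subset is useless, so that repair value is not submodular \cite[Proposition~3.6]{wang2}.

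We prove a compensation theorem for bounded capacity. Consider $m$ protected rows and $p$ obligation rows. Let $k^*(m,p,\eps)$ be the least number of acquired features that always suffices to keep every reachable target at no more than $(1-\eps)^{-1}$ times its cost. Protection remains exact, the total squared gain of the features may not grow, and the selection is made before the target is known. Theorem~\ref{thm:main} states that
\begin{align}
 k^*(m,p,\eps)&\asymp m\min\{p,\eps^{-1}\}+p\min\{p,\eps^{-2}\}
   &&\text{for all }m,p,\eps,\label{eq:intro-order}\\
 k^*(m,p,0)&=mp+\tfrac12p(p+1)&&\text{for all }m,p,\label{eq:intro-exact}\\
 k^*(m,p,\eps)&\sim\Lambda_\eps(m,p)
   &&\text{for fixed }\eps>0\text{ as }p\to\infty,\label{eq:intro-sharp}
\end{align}
where the last relation is uniform in $m$ and
\begin{equation}
 \Lambda_\eps(m,p)=\left(\frac{\sqrt{p+\eps m}+\sqrt{(1-\eps)p}}{\eps}\right)^{2}.\label{eq:Lambda}
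\end{equation}

Thus a protected row costs about $\eps^{-1}$ slots, while an obligation row costs about $\eps^{-2}$. Each rate stops growing when it reaches $p$, and the two do so at different accuracies. The size of the old interface and the number of acquired features do not enter.

Related selection problems occur in optimal design \cite{pukelsheim,alsw,nst,lwz} and spectral sparsification \cite{bss,cnw}. Approximating the joint Gram matrix of all $m+p$ rows takes order $(m+p)/\eps^2$ features, and a classical support theorem gives the upper bound in \eqref{eq:intro-exact}. Both can exceed the true capacity by a polynomial factor. For $m\asymp p^{4/3}$ and $\eps=p^{-2/3}$ they give $p^{8/3}$ and $p^{7/3}$, while \eqref{eq:intro-order} gives $p^2$. Our contribution is the joint dependence on protection, obligation, and accuracy, with matching lower bounds. Section~\ref{sec:earlier} identifies the techniques taken from earlier work.

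Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Section~\ref{sec:law} combines them and treats nonlinear interfaces and later acquisitions.

\section{Mathematical preliminaries}\label{sec:prelim}
Let $m,d\ge0$ and $p,n\ge1$. An \emph{interface} consists of old responses $C\in\R^{m\times d}$, $H\in\R^{p\times d}$ and $n$ acquired features $(b_i,\psi_i)\in\R^m\times\R^p$, which form the columns of $B$ and $\Psi$. A protected repair of a target $D\in\R^{p\times q}$ is a solution of
\begin{equation}
 CX+BY=0,\qquad HX+\Psi Y=D.\label{eq:repair}
\end{equation}
Write $E_+(D)$ for the least value of $\norm X_F^2+\norm Y_F^2$, with $E_+(D)=\infty$ if there is no solution.

We recall \cite[Theorem~5.3]{wang}. Let the columns of $Q$ be an orthonormal basis of $\ker((I-CC^\dagger)B)$, and put
\[
 N=H(I-C^\dagger C),\qquad
 \Xi=\begin{pmatrix}-C^\dagger BQ\\Q\end{pmatrix},\qquad
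 L=(\Psi-HC^\dagger B)Q,\qquad W=\Xi^\top\Xi .
\]
With $G_+=NN^\top+LW^{-1}L^\top$, the target is feasible exactly when its columns lie in $\Ran G_+=\Ran[N\ L]$, and then $E_+(D)=\tr(D^\top G_+^\dagger D)$. Set $\bar C=[C\ B]$, $\bar H=[H\ \Psi]$, and $\Pi=I-\bar C^\dagger\bar C$. The calculation following that theorem gives
\begin{equation}
 \Pi=\diag(I-C^\dagger C,\,0)+\Xi W^{-1}\Xi^\top,\qquad
 \bar H\Xi=L,\qquad G_+=\bar H\Pi\bar H^\top.\label{eq:projector}
\end{equation}

\begin{definition}[Faithful installation and capacity]\label{def:faithful}
Assign a price $c_i>0$ to each acquired feature. An \emph{installation} is a vector $w\in[0,\infty)^n$ with
\begin{equation}
 \sum_ic_iw_i\le\sum_ic_i.\label{eq:budget}
\end{equation}
It replaces feature $i$ by $\sqrt{w_i}\,(b_i,\psi_i)$ and occupies $|\supp w|$ \emph{slots}. Let $E_w$ and $G(w)$ be the resulting cost and Gram matrix. For $0\le\eps<1$, the installation is \emph{$\eps$-faithful} if
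\[
 E_w(D)\le(1-\eps)^{-1}E_+(D)\qquad\text{for every target }D.
\]
The \emph{capacity} $k^*(m,p,\eps)$ is the least $k$ such that every interface with $m$ protected rows and $p$ obligation rows, for any $d$, $n$, and prices, has an $\eps$-faithful installation with at most $k$ slots.
\end{definition}
The original interface is $w=\one$. For linear features $a_i^\top x$ with prices $\norm{a_i}^2$, condition \eqref{eq:budget} says that the input factor of the adapter does not grow in Frobenius norm. Some rescaling is necessary: keeping $k$ of $n$ identical features at unit gain can multiply the cost by $n/k$. Some budget is also necessary, since unlimited gain makes the new coefficients free. An installation never enlarges the reachable space, so a faithful one has reachable space exactly $\Ran[N\ L]$. Appending zero rows shows that $k^*$ is nondecreasing in $m$ and $p$.

The following coordinates remove all rank degeneracies. Let the columns of $U$ and $V$ be orthonormal bases of the mutually orthogonal spaces $\Ran\bar C^\top$ and $\Ran(\Pi\bar H^\top)$. They have at most $m$ and $p$ columns. Let $z_i=(u_i,v_i)$ be row $d+i$ of $[U\ V]$, written as a column. Define
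\begin{equation}
 K_1=\sum_iz_iz_i^\top,\qquad K_0=I-K_1\succeq0,\qquad
 K(w)=K_0+\sum_iw_iz_iz_i^\top,\label{eq:K}
\end{equation}
and let $P$ project onto the $v$-coordinates.

\begin{proposition}[Normal form and effective dimensions]\label{prop:normal}
An installation is $\eps$-faithful if and only if $G(w)\succeq(1-\eps)G_+$. For $y\in\R^p$ and $\eta=V^\top\bar H^\top y$, one has $y^\top G_+y=\norm\eta^2$ and
\begin{align}
 y^\top G(w)y
 &=\min_{x\in\R^m}\Bigl\{\norm{C^\top x+H^\top y}^2
      +\sum_iw_i(b_i^\top x+\psi_i^\top y)^2\Bigr\}\label{eq:variational}\\
 &=\min_\xi\ (\xi,\eta)^\top K(w)\,(\xi,\eta).\label{eq:normal}
\end{align}
In particular, $K(w)\succeq(1-\eps)P$ implies $\eps$-faithfulness. Moreover,
\begin{equation}
 \me:=\sum_i\norm{u_i}^2=n-\tr W^{-1}\le m,\qquad
 \pe:=\sum_i\norm{v_i}^2=\tr(G_+^\dagger LW^{-2}L^\top)\le p.\label{eq:effective}
\end{equation}
\end{proposition}
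\begin{proof}
Costs add over columns of $D$, so take $q=1$. Then $E_w(D)=\sup_y\{2y^\top D-y^\top G(w)y\}$ and $y^\top G(w)y=\sup_D\{2y^\top D-E_w(D)\}$. These identities and their versions for $w=\one$ give the first assertion.

By \eqref{eq:projector}, $y^\top G_+y$ is the squared distance from $\bar H^\top y$ to $\Ran\bar C^\top$, which is $\norm\eta^2$. The same distance formula for the rescaled features is \eqref{eq:variational}. As $x$ varies, $\bar C^\top x+\bar H^\top y$ ranges over all vectors $U\xi+V\eta$. Since $K(w)=[U\ V]^\top\diag(I_d,\diag(w))[U\ V]$, this gives \eqref{eq:normal}.

Finally, $UU^\top=I-\Pi$ has lower right block $I_n-QW^{-1}Q^\top$. Also $VV^\top=\Pi\bar H^\top G_+^\dagger\bar H\Pi$, and the last $n$ rows of $\Pi\bar H^\top$ are $QW^{-1}L^\top$. Taking traces of the lower right blocks proves \eqref{eq:effective}.
\end{proof}

\paragraph{Conventions and Gaussian estimates.}
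We write $\norm\cdot_\op$ and $\norm\cdot_*$ for the operator and nuclear norms, and set $1/0=\infty$. A Gaussian matrix has independent standard normal entries. The lower bounds use three classical facts.
\begin{itemize}
\item[(G1)] If $\Gamma$ is Gaussian and $f$ is $1$-Lipschitz in Frobenius norm, then $\Pr\{f(\Gamma)\le\E f(\Gamma)-t\}\le e^{-t^2/2}$. If a closed set has probability at least $1/2$, then $\Gamma$ is farther than $t$ from it with probability at most $e^{-t^2/2}$ \cite{ledoux}.
\item[(G2)] For an $a\times b$ Gaussian matrix with $a\le b$, one has $\E\sigma_{\max}\le\sqrt a+\sqrt b$. Each of the events $\sigma_{\max}>\sqrt b+\sqrt a+t$ and $\sigma_{\min}<\sqrt b-\sqrt a-t$ has probability at most $e^{-t^2/2}$ \cite[Theorem~II.13]{ds}.
\item[(G3)] Fix $r\ge1$ and $\delta>0$, and let $a\to\infty$ with $b\ge a$. With probability tending to one, the $r$ smallest singular values of that matrix are at most $\sqrt b-\sqrt a+\delta\sqrt b$.
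\end{itemize}
To obtain (G3), pass to a subsequence on which $a/b\to y$. If $y=0$, use the bound on $\sigma_{\max}$ in (G2). If $y>0$, the empirical law of the values $\sigma_j^2/b$ converges to the Marchenko--Pastur law, which has positive mass in every neighborhood of $(1-\sqrt y)^2$ \cite{mp}.

\section{Sufficient capacity}\label{sec:upper}
\subsection{Lossless installation}
Only part of $K(w)$ has to be reproduced in order to reproduce $G_+$. The next statement is the support bound of optimal design \cite{fellman,chaloner,pukelsheim}, in the present notation.

\begin{proposition}[Lossless installation]\label{prop:lossless}
Some installation with at most $mp+p(p+1)/2$ slots has $G(w)=G_+$.
\end{proposition}
\begin{proof}
Minimize $\sum_ic_iw_i$ over $w\ge0$ subject to $\sum_i(w_i-1)u_iv_i^\top=0$ and $\sum_i(w_i-1)v_iv_i^\top=0$. The point $\one$ is feasible, and there are at most $mp+p(p+1)/2$ independent equations. An optimal vertex therefore satisfies \eqref{eq:budget} and has at most that many nonzero entries. Its matrix $K(w)$ is positive semidefinite and block diagonal, with $v$-block $I$. Apply \eqref{eq:normal}.
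\end{proof}

\subsection{Protection and obligation consume capacity at different rates}
When a loss is permitted, features can be chosen one at a time. We use the lower barrier step of Batson, Spielman, and Srivastava \cite{bss}. It is started from a matrix that contains the old interface and demands accuracy only on the range of $P$.

\begin{theorem}[Greedy installation]\label{thm:greedy}
For $0<\eps<1$, some installation with at most $\lfloor\Lambda_\eps(\me,\pe)\rfloor$ slots satisfies $K(w)\succ(1-\eps)P$. It is $\eps$-faithful, and it is found deterministically with that many scans of the acquired features.
\end{theorem}
\begin{proof}
Only the inequalities $\sum\norm{u_i}^2\le\me$ and $\sum\norm{v_i}^2\le\pe$ will be used. If $\pe=0$, replace it by a positive number small enough to leave the integer part unchanged. Put $\rho=1-\eps$ and $\Lambda=\Lambda_\eps(\me,\pe)$. For $\rho<t<1$,
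\begin{equation}
 \frac t{1-t}\left(\frac\me t+\frac\pe{t-\rho}\right)
 =\frac{\me+\pe/\eps}{1-t}+\frac{\rho\,\pe/\eps}{t-\rho}.\label{eq:tchoice}
\end{equation}
The numerators on the right are positive and the denominators sum to $\eps$. By Cauchy--Schwarz the minimum over $t$ is attained and equals $\Lambda$. Fix the minimizer.

Call a matrix $M$ \emph{admissible} if $M\succ0$ and $\tr(K_1M^{-1})\le t^{-1}-1$. The matrix
\[
 M_0=\Lambda(K_0+tK_1-\rho P)\succeq\Lambda(tI-\rho P)\succ0
\]
is admissible, since $\tr(K_1M_0^{-1})\le\Lambda^{-1}\bigl(\me/t+\pe/(t-\rho)\bigr)=t^{-1}-1$.

Set $\mu_i=c_i/\sum_jc_j$ and $\hat z_i=z_i/\sqrt{\mu_i}$, so that $\sum_i\mu_i\hat z_i\hat z_i^\top=K_1$. We claim that if $M$ is admissible, then $M-tK_1\succ0$, and $M-tK_1+\hat z_i\hat z_i^\top$ is admissible for some $i$.

Let $\alpha_j\ge0$ be the eigenvalues of $M^{-1}K_1$. Their sum is less than $1/t$, which proves the first part. Put $R=(M-tK_1)^{-1}$. The eigenvalues of $RK_1$ are $\beta_j=\alpha_j/(1-t\alpha_j)$. Write
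\[
 \Delta=\sum_j(\beta_j-\alpha_j)=t\sum_j\alpha_j\beta_j.
\]
Cauchy--Schwarz gives
\[
 \Delta^2\le t^2\Bigl(\sum_j\alpha_j\Bigr)\sum_j\alpha_j\beta_j^2
 \le t\sum_j\alpha_j\beta_j^2=\sum_j\beta_j^2-\frac\Delta t.
\]
Since $1+\sum_j\beta_j\le t^{-1}+\Delta$, it follows that $\sum_j\beta_j^2\ge\Delta(1+\sum_j\beta_j)$. The two sides are the $\mu$-averages of the two sides of
\begin{equation}
 \hat z_i^\top RK_1R\hat z_i\ge\Delta\,(1+\hat z_i^\top R\hat z_i).\label{eq:selection}
\end{equation}
Hence some index satisfies \eqref{eq:selection}. For it, the Sherman--Morrison formula yields
\[
 \tr\bigl(K_1(M-tK_1+\hat z_i\hat z_i^\top)^{-1}\bigr)
 =\sum_j\beta_j-\frac{\hat z_i^\top RK_1R\hat z_i}{1+\hat z_i^\top R\hat z_i}
 \le\sum_j\alpha_j.
\]
This proves the claim.

Apply the claim $k=\lfloor\Lambda\rfloor$ times from $M_0$, and then apply its first part once more. If index $i$ was selected $n_i$ times, then
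\[
 \Lambda(K_0-\rho P)+(\Lambda-k-1)\,tK_1+\sum_in_i\hat z_i\hat z_i^\top\succ0.
\]
The middle term is negative semidefinite. Thus $w_i=n_i/(\Lambda\mu_i)$ gives $K(w)\succ\rho P$. The budget holds because $\sum_i\mu_iw_i=k/\Lambda\le1$.
\end{proof}
The rule \eqref{eq:selection} does not ask for an immediate gain in repair value. This is why it works when features are useful only in large groups. Through \eqref{eq:effective}, its slot count is determined by the compensation matrices. The count can be far below $m+p$ when the old interface supplies most of the protected and obligation responses.

\subsection{The obligation term saturates first}
At intermediate accuracy it is cheaper to reproduce the obligation block exactly and approximate the other blocks. Errors in those blocks reach the repair cost only at second order.

\begin{theorem}[Exact obligation block]\label{thm:middle}
For $0<\eps<1$, there is an $\eps$-faithful installation with $O(p^2+(m+p)/\eps)$ slots. The implied constant is absolute.
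\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:sparsify} to the vectors $z_i$ with $\gamma=\sqrt\eps/2$. Preserve $\sum_iw_iv_iv_i^\top$ and $\sum_ic_iw_i$, which amounts to at most $p(p+1)/2+1$ linear equations. The resulting $w$ has the stated support and satisfies \eqref{eq:budget}. Also $\norm{K(w)-I}_\op\le\gamma\le1/2$, and the $v$-block of $K(w)$ is $I$. Hence
\[
 (\xi,\eta)^\top K(w)(\xi,\eta)
 \ge\tfrac12\norm\xi^2-2\gamma\norm\xi\norm\eta+\norm\eta^2
 \ge(1-2\gamma^2)\norm\eta^2\ge(1-\eps)\norm\eta^2.
\]
Proposition~\ref{prop:normal} completes the proof.
\end{proof}

\section{Necessary capacity}\label{sec:lower}
All interfaces in this section have $C=0$ and $H=0$. Each bound applies to arbitrary real gains within the budget.

\subsection{When no feature can be removed}
\begin{theorem}[Irreducible interfaces]\label{thm:exact}
For all $m\ge0$ and $p\ge1$, there is a priced interface with $mp+p(p+1)/2$ features whose only $0$-faithful installation is $w=\one$.
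\end{theorem}
\begin{proof}
We construct that many features such that
\begin{equation}
 \sum_ib_i\psi_i^\top=0,\qquad
 \text{the pairs }(b_i\psi_i^\top,\psi_i\psi_i^\top)\text{ are linearly independent}.\label{eq:rigid}
\end{equation}
For $m=0$, take the vectors $e_a$ and $e_a+e_b$, $a<b$, in $\R^p$.

To pass from $m$ to $m+1$, select one feature $(b,\psi)$. Choose $\chi_0,\dots,\chi_p\in\R^p$ with mean $\psi$ such that any $p$ of them are linearly independent. Such tuples are dense among those with mean $\psi$, because any $p$ of the vectors can be prescribed freely. We may therefore take all $\chi_j$ so close to $\psi$ that the independence in \eqref{eq:rigid} persists when $\psi\psi^\top$ is replaced by the mean of the $\chi_j\chi_j^\top$. There is a relation $\sum_jt_j\chi_j=0$, unique up to scale, and all its coefficients are nonzero. Replace the selected feature by the $p+1$ features
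\[
 (p+1)^{-1/2}\bigl((b,t_j),\chi_j\bigr)\in\R^{m+1}\times\R^p,
\]
and give every other feature a zero in the new protected row. The number of features grows by $p$, and the sum in \eqref{eq:rigid} remains zero. Consider a linear relation among the new pairs, with coefficients $a_j$ on the replacements. The new row gives $\sum_ja_jt_j\chi_j=0$, so all $a_j$ are equal. The remaining entries then give a relation among the perturbed old pairs, which must be trivial. This completes the induction.

Independence implies $\psi_i\ne0$, so we may set $c_i=\norm{\psi_i}^2$. By \eqref{eq:variational} and \eqref{eq:rigid}, $G_+=\sum_i\psi_i\psi_i^\top$. If $w$ is $0$-faithful, taking $x=0$ in \eqref{eq:variational} gives
\[
 G_+\preceq G(w)\preceq\sum_iw_i\psi_i\psi_i^\top.
\]
By \eqref{eq:budget}, the last matrix has trace at most $\tr G_+$, so all three are equal. Thus $x=0$ minimizes \eqref{eq:variational} for every $y$, which means $\sum_iw_ib_i\psi_i^\top=0$. Now \eqref{eq:rigid} forces $w=\one$.
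\end{proof}

\subsection{Parallel and serial obstructions}
Both terms in \eqref{eq:intro-order} come from one block of features. Copies in parallel give the obligation term. Copies joined by protection equations give the protection term.

\begin{proposition}[A block that resists sparse selection]\label{prop:block}
Let $\beta=1/112$. For each integer $h\ge1$ there are nonzero vectors $f_i\in\R^{2h}$ with $\sum_if_if_i^\top=I$ and the following property. Put
\[
 \Sigma(w)=\sum_iw_if_if_i^\top,\qquad \tau(w)=\frac{\tr\Sigma(w)}{2h}.
\]
If $w\ge0$ has at most $h^2/4000$ nonzero entries and $\Sigma(w)$ is invertible, then
\begin{equation}
 \lambda_{\min}(\Sigma(w))\le\tau(w)\Bigl(1-\frac\beta{2\sqrt h}\Bigr),\qquad
 \tr\bigl(\Sigma(w)^{-1}\bigr)\ge\frac{2h}{\tau(w)}\Bigl(1+\frac{\beta^2}h\Bigr).\label{eq:block}
\end{equation}
\end{proposition}
\begin{proof}
For $h<16$ the condition is vacuous, and the coordinate vectors suffice. Let $h\ge16$, and let $\Gamma=(g_{ab})$ be an $h\times h$ Gaussian matrix. For a set $S$ of at most $h^2/4000$ positions, let $\delta_S(\Gamma)$ be the nuclear-norm distance from $\Gamma$ to the matrices supported on $S$. Let $\Gamma'$ be $\Gamma$ with the entries in $S$ set to zero. Pairing with $\Gamma'$ gives $\delta_S(\Gamma)\ge\norm{\Gamma'}_F^2/\norm{\Gamma'}_\op$.

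Comparison with the entrywise $\ell_1$ norm gives $(\E\norm{\Gamma'}_F)^2\ge\frac2\pi(h^2-|S|)\ge h^2/2$. Jensen's inequality and (G2) give $\E\norm{\Gamma'}_\op\le\E\norm\Gamma_\op\le2\sqrt h$. By Cauchy--Schwarz,
\[
 \E\delta_S(\Gamma)\ge\frac{(\E\norm{\Gamma'}_F)^2}{\E\norm{\Gamma'}_\op}\ge\frac{h^{3/2}}4.
\]
The function $\delta_S$ is $\sqrt h$-Lipschitz, so (G1) bounds $\Pr\{\delta_S\le h^{3/2}/8\}$ by $e^{-h^2/128}$. There are at most $(4000e)^{h^2/4000}\le e^{h^2/256}$ sets $S$. Also $\Pr\{\norm\Gamma_\op>3\sqrt h\}\le e^{-h/2}$. Since $e^{-h^2/256}+e^{-h/2}<1$, we can fix $\Gamma$ with nonzero entries, $\norm\Gamma_\op\le3\sqrt h$, and $\delta_S(\Gamma)\ge h^{3/2}/8$ for every such $S$.

Take the vectors $e_1,\dots,e_{2h}$ together with
\[
 \sqrt{|g_{ab}|/h}\,\bigl(e_a+\sgn(g_{ab})e_{h+b}\bigr),\qquad1\le a,b\le h,
\]
and let $\widetilde\Sigma(w)$ be the weighted sum of their outer products. Every row and column of $\Gamma$ has $\ell_1$ norm at most $3h$. Hence $I\preceq\widetilde\Sigma(\one)\preceq7I$. Obtain the $f_i$ by multiplying these vectors by $\widetilde\Sigma(\one)^{-1/2}$. The upper right block of $\widetilde\Sigma(w)$ has entries $w_{ab}g_{ab}/h$. Every $w$ with the stated support size therefore satisfies
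\[
 \norm{\Sigma(w)-I}_*\ge\tfrac17\norm{\widetilde\Sigma(w)-\widetilde\Sigma(\one)}_*
 \ge\frac1{7h}\cdot\frac{h^{3/2}}8=\frac{\sqrt h}{56}.
\]
Apply this to $w/\tau(w)$. The eigenvalues $\lambda_j$ of $\Sigma(w)/\tau(w)$ have mean one, and the mean of $|\lambda_j-1|$ is at least $\beta/\sqrt h$. Half of this deviation lies below one, which gives the first inequality in \eqref{eq:block}. The second follows from
\[
 \frac1{2h}\sum_j\frac1{\lambda_j}-1=\frac1{2h}\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}
 \ge\Bigl(\frac1{2h}\sum_j|\lambda_j-1|\Bigr)^2.\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound at every accuracy]\label{thm:order}
There is an absolute constant $a_0>0$ such that, for all $m\ge0$, $p\ge1$, and $0\le\eps<1$,
\[
 k^*(m,p,\eps)\ge a_0\bigl(m\min\{p,\eps^{-1}\}+p\min\{p,\eps^{-2}\}\bigr).
\]
Moreover, $k^*(m,p,\eps)\ge m+p$.
\end{theorem}
\begin{proof}
For the last assertion we adapt the coalition example of \cite[Theorem~3.5]{wang2}. Let protection require $Y_1=\dots=Y_{m+1}$, and let the obligations read $Y_{m+1},\dots,Y_{m+p}$. Deleting any feature shrinks the reachable space.

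Now fix an integer $h$ with $1\le h\le p/2$, and let $F$ have the columns $f_i$ of Proposition~\ref{prop:block}. Both constructions below use $r$ copies of $F$, with coefficient blocks $Y^1,\dots,Y^r$ and prices $\norm{f_i}^2$. Write $w^j$ for the weights in copy $j$ and $\tau_j=\tau(w^j)$. The budget is $\sum_j\tau_j\le r$. Call a copy \emph{sparse} if it uses at most $h^2/4000$ slots.

\emph{Parallel copies.} Take $r=\lfloor p/(2h)\rfloor\ge p/(4h)$, no protected rows, and obligations $(FY^1,\dots,FY^r)$. Faithfulness means $\Sigma(w^j)\succeq(1-\eps)I$ for all $j$. Thus $\tau_j\ge1-\eps$ always, and $\tau_j\ge(1-\eps)(1+\beta/(2\sqrt h))$ for sparse copies. If at least half the copies are sparse, the budget gives $(1-\eps)(1+\beta/(4\sqrt h))\le1$, so $\eps\ge\beta/(8\sqrt h)$. Consequently,
\begin{equation}
 h<\frac{\beta^2}{64\eps^2}\quad\Longrightarrow\quad
 k^*(m,p,\eps)\ge\frac r2\cdot\frac{h^2}{4000}\ge\frac{ph}{32000}.\label{eq:parallel}
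\end{equation}

\emph{Serial copies.} Take $r=\lfloor m/(2h)\rfloor+1\ge m/(2h)$. Impose the protection equations $FY^j=FY^1$ for $2\le j\le r$ and the obligation $FY^1=D$. These use at most $m$ protected rows and $p$ obligation rows. For $D=I_{2h}$ we have $E_+(D)=2hr$. A faithful installation makes every $\Sigma(w^j)$ invertible and has $E_w(D)=\sum_j\tr(\Sigma(w^j)^{-1})$. Put $g=\sqrt{1+\beta^2/h}$, and let $g_j=g$ for sparse copies and $g_j=1$ otherwise. By \eqref{eq:block}, the harmonic--arithmetic mean inequality, and Cauchy--Schwarz,
\[
 \frac{E_w(D)}{E_+(D)}\ge\frac1r\sum_j\frac{g_j^2}{\tau_j}\ge\Bigl(\frac1r\sum_jg_j\Bigr)^2.
\]
If at least half the copies are sparse, this is at least $((1+g)/2)^2\ge g\ge1+\beta^2/(4h)$, so $\eps\ge\beta^2/(8h)$. Consequently,
\begin{equation}
 h<\frac{\beta^2}{8\eps}\quad\Longrightarrow\quad
 k^*(m,p,\eps)\ge\frac r2\cdot\frac{h^2}{4000}\ge\frac{mh}{16000}.\label{eq:serial}
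\end{equation}

In each of \eqref{eq:parallel} and \eqref{eq:serial}, take the largest permitted $h$. It is within an absolute factor of $\min\{p,\eps^{-2}\}$ or $\min\{p,\eps^{-1}\}$, respectively. If no $h$ is permitted, that minimum is bounded by an absolute constant, and $k^*\ge m+p$ supplies the term. Averaging the two bounds proves the theorem.
\end{proof}

\subsection{Unequal gains do not improve the leading constant}
Let $k$ Gaussian features be installed with equal gains. Their compensated Gram matrix is a multiple of a Wishart matrix with $k-m$ degrees of freedom, whose lower spectral edge is $(\sqrt{k-m}-\sqrt p)^2$. Direct substitution shows that
\begin{equation}
 x=\Lambda_\eps(m,p)\quad\text{satisfies}\quad\sqrt{x-m}-\sqrt p=\sqrt{(1-\eps)x}.\label{eq:edge}
\end{equation}
So Theorem~\ref{thm:greedy} matches a typical Gaussian selection. A lower bound must also exclude the best of exponentially many selections, each with its best gains.

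\begin{theorem}[Sharpness of the greedy bound]\label{thm:sharp}
For $0<\eps<\eps'<1$ there is $p_0$ such that
\[
 k^*(m,p,\eps)>\Lambda_{\eps'}(m,p)\qquad\text{for all }p\ge p_0\text{ and all }m\ge0.
\]
The interfaces that force this bound have unit prices.
\end{theorem}
\begin{proof}
It suffices to argue along an arbitrary sequence of pairs $(m,p)$ with $p\to\infty$. Put $s=m+p$ and $k=\lfloor\Lambda_{\eps'}(m,p)\rfloor$. From \eqref{eq:Lambda},
\begin{equation}
 s\le k\le4s/\eps^2,\qquad s\le\eps'(k+1).\label{eq:proportional}
\end{equation}
Choose $\theta>0$ and an integer $M>4$ such that
\begin{equation}
 1-\eps'<\theta^2<(1-\eps)(1-2/\sqrt M)^2,\label{eq:theta}
\end{equation}
and put $n=Mk$ and $\kappa=2/(1-\sqrt{\eps'})$. An integer $r$, depending only on these constants, will be fixed at the end. The constants $\alpha,\gamma_1,\gamma_2,\gamma_3$ below do not depend on $r$, $m$, or $p$. For a matrix with $s$ rows, subscripts $1$ and $2$ denote its first $m$ and last $p$ rows.

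\emph{Step 1: a certificate for a typical selection.}
Let $\mathcal T$ be the set of $\Gamma\in\R^{s\times k}$ for which there exist $Z\in\R^{s\times r}$ and $T\in\R^{k\times r}$ with
\begin{equation}
 Z_2^\top Z_2=I_r,\qquad\norm Z_\op\le\kappa,\qquad
 \max_i\norm{T_{i,\cdot}}\le\theta\sqrt r,\qquad
 \norm{\Gamma^\top Z-T}_F\le3\sqrt k.\label{eq:certificate}
\end{equation}
This set is closed, because $(Z,T)$ ranges over a compact set. We show that its Gaussian probability is eventually at least $1/2$.

For Gaussian $\Gamma$, the matrix $\Gamma_2(I-\Gamma_1^\dagger\Gamma_1)\Gamma_2^\top$ is distributed as the Gram matrix of the rows of a $p\times(k-m)$ Gaussian matrix. By (G3), \eqref{eq:edge}, and \eqref{eq:theta}, its $r$ smallest eigenvalues are at most $\theta^2k$ with probability tending to one. By (G2) and \eqref{eq:proportional}, $\sigma_{\min}(\Gamma)\ge\sqrt k/\kappa$ with probability tending to one.

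Fix $\Gamma$ with both properties. Let the columns of $Z_2$ be orthonormal eigenvectors for those eigenvalues, and set $Z_1=-(\Gamma_1^\dagger)^\top\Gamma_2^\top Z_2$. Then $\Gamma^\top Z=(I-\Gamma_1^\dagger\Gamma_1)\Gamma_2^\top Z_2$ has operator norm at most $\theta\sqrt k$. It follows that $\norm Z_\op\le\kappa$.

Write $\Gamma^\top Z=O_0A$, where $O_0\in\R^{k\times r}$ has orthonormal columns and $\norm A_\op\le\theta\sqrt k$. Let $O$ be a Haar orthogonal $k\times k$ matrix. The squared norm $\zeta_i$ of row $i$ of $O^\top O_0$ has the $\mathrm{Beta}(r/2,(k-r)/2)$ law, with mean $r/k$ and variance at most $2r/k^2$. Hence
\[
 \E\bigl(\sqrt{k\zeta_i}-\sqrt r\bigr)^2\le\E(k\zeta_i-r)^2/r\le2.
\]
Row $i$ of $(\Gamma O)^\top Z$ has norm at most $\theta\sqrt{k\zeta_i}$. Let $T$ be obtained by projecting each row onto the ball of radius $\theta\sqrt r$. Then $\E\norm{(\Gamma O)^\top Z-T}_F^2\le2k$. By Markov's inequality, $\Gamma O\in\mathcal T$ with probability at least $7/9$ over $O$. A Gaussian matrix times an independent $O$ is again Gaussian. Thus $\mathcal T$ has probability at least $7/9-o(1)$.

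\emph{Step 2: a certificate for every selection.}
Let $\Phi\in\R^{s\times n}$ be Gaussian, with columns $\phi_i=(b_i,\psi_i)$. Write $\Phi_S$ for a column submatrix. For a sufficiently small constant $\alpha>0$, the following hold together with probability tending to one.
\begin{itemize}
\item[(a)] Every $\Phi_S$ with $|S|=k$ is within Frobenius distance $2\sqrt n$ of $\mathcal T$.
\item[(b)] $\norm\Phi_\op\le3\sqrt n$ and $\sigma_{\min}(\Phi)\ge(1-2/\sqrt M)\sqrt n$.
\item[(c)] Every $\Phi_J$ with $|J|=\lceil\alpha k\rceil$ has full column rank and least singular value at least $\sqrt s/2$.
\end{itemize}
Indeed, (a) fails with probability at most $2^ne^{-2n}$ by (G1), and (b) follows from (G2) with $t=\sqrt k$. For (c), take $\alpha$ so small that $\lceil\alpha k\rceil\le s/16$ eventually. By (G2), each $J$ fails with probability at most $e^{-s/32}\le e^{-\eps^2k/128}$. There are at most $(eM/\alpha)^{\alpha k+1}$ sets $J$, so it suffices to require also that $\alpha\log(eM/\alpha)<\eps^2/128$.

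Fix such a $\Phi$ and use its columns as the acquired features, with unit prices. By (a) and \eqref{eq:certificate}, every $S$ of size $k$ admits $Z,T,R$ with
\begin{equation}
 \Phi_S^\top Z=T+R,\qquad Z_2^\top Z_2=I_r,\qquad
 \max_i\norm{T_{i,\cdot}}\le\theta\sqrt r,\qquad\norm R_F\le\gamma_1\sqrt k,\label{eq:every}
\end{equation}
where $\gamma_1=3+2\kappa\sqrt M$.

\emph{Step 3: a certificate for every choice of gains.}
Let $w$ be an installation supported in a set $S$ of size $k$, and put $\omega=w/n$, so that $\sum_i\omega_i\le1$. Large weights might sit on the rows where $R$ is large. We therefore cancel $R$ on the rows of largest weight.

Let $J\subseteq S$ index the $\lceil\alpha k\rceil$ largest weights, so that $\omega_i\le1/(\alpha k)$ outside $J$. Let $R_J$ consist of the corresponding rows of $R$, and put
\[
 \Delta=(\Phi_J^\top)^\dagger R_J,\qquad Z'=Z-\Delta,\qquad R'=R-\Phi_S^\top\Delta.
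\]
By (c), $R'$ vanishes on $J$, and $\norm\Delta_F\le2\gamma_1\sqrt{k/s}\le\gamma_2:=4\gamma_1/\eps$. By (b), $\norm{R'}_F\le\gamma_3\sqrt k$, where $\gamma_3=\gamma_1+3\sqrt M\gamma_2$. Since $\Phi_S^\top Z'=T+R'$, the triangle inequality gives
\[
 \Bigl(\sum_i\omega_i\norm{\phi_i^\top Z'}^2\Bigr)^{1/2}\le\theta\sqrt r+\frac{\gamma_3}{\sqrt\alpha},
 \qquad\norm{Z_2'}_F\ge\sqrt r-\gamma_2.
\]
Use each column of $Z'$ as the pair $(x,y)$ in \eqref{eq:variational}, and sum over the columns. For $r>\gamma_2^2$ this yields
\[
 \frac{\lambda_{\min}(G(w))}n\le\left(\frac{\theta\sqrt r+\gamma_3/\sqrt\alpha}{\sqrt r-\gamma_2}\right)^2.
\]
By \eqref{eq:theta}, we can fix $r$ so that the right side is less than $(1-\eps)(1-2/\sqrt M)^2$. On the other hand, (b) and \eqref{eq:variational} give $G_+\succeq(1-2/\sqrt M)^2nI$. No installation with at most $k$ slots is therefore $\eps$-faithful, and $k^*\ge k+1>\Lambda_{\eps'}(m,p)$.
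\end{proof}
The correction $\Delta$ may use all $m+p$ rows, and its norm is bounded independently of $r$. This makes the argument uniform in $m$, even when the protected frame is much larger than the obligation frame.

\section{Compensation at bounded capacity}\label{sec:law}
\subsection{The capacity law}
\begin{theorem}[Compensation at bounded capacity]\label{thm:main}
Let $m\ge0$, $p\ge1$, and $0\le\eps<1$. Every interface, with arbitrary ranks and prices, has an installation $w$ with at most $k^*(m,p,\eps)$ slots whose reachable space is $\Ran[N\ L]$ and whose cost satisfies
\[
 E_w(D)\le\frac{\tr(D^\top G_+^\dagger D)}{1-\eps}
\]
for all feasible targets simultaneously. The optimal slot count $k^*$ has the following properties.

\emph{(i)} There are absolute constants $a_0,a_1>0$ such that
\[
 a_0\le\frac{k^*(m,p,\eps)}{m\min\{p,\eps^{-1}\}+p\min\{p,\eps^{-2}\}}\le a_1.
\]

\emph{(ii)} $k^*(m,p,0)=mp+p(p+1)/2$, and this many slots suffice for $G(w)=G_+$.

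\emph{(iii)} For $\eps>0$, a given interface needs at most $\Lambda_\eps(\me,\pe)\le\Lambda_\eps(m,p)$ slots. For each fixed $\eps>0$,
\[
 \lim_{p\to\infty}\ \sup_{m\ge0}\ \left|\frac{k^*(m,p,\eps)}{\Lambda_\eps(m,p)}-1\right|=0.
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:lossless} shows that $k^*$ is finite, and the opening assertion then follows from Definition~\ref{def:faithful}. Together with Theorem~\ref{thm:exact}, the same proposition proves (ii).

The lower bound in (i) is Theorem~\ref{thm:order}. The upper bound has three cases. If $\eps\le1/p$, Proposition~\ref{prop:lossless} gives at most $mp+p^2$ slots. If $1/p<\eps\le p^{-1/2}$, then $p/\eps\le p^2$, and Theorem~\ref{thm:middle} gives $O(m/\eps+p^2)$. If $\eps>p^{-1/2}$, Theorem~\ref{thm:greedy} gives at most $\Lambda_\eps(m,p)\le2m/\eps+4p/\eps^2$.

The upper bound in (iii) is Theorem~\ref{thm:greedy} with \eqref{eq:effective}. The ratio $\Lambda_{\eps'}(m,p)/\Lambda_\eps(m,p)$ is unchanged when $(m,p)$ is scaled. It is jointly continuous in $\eps'$ and in $(m,p)$ on the compact segment $m,p\ge0$, $m+p=1$. It therefore tends to one uniformly as $\eps'\downarrow\eps$. Theorem~\ref{thm:sharp} now gives the limit.
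\end{proof}
By part (ii), the conclusions of \cite[Theorem~5.3]{wang} on reachability, cost, and strict improvement remain true with at most $mp+p(p+1)/2$ writable acquired features, however many were acquired. Parts (i) and (iii) determine what further capacity can be saved by accepting a higher cost.

\subsection{Finite nonlinear repair with the same slots}
The greedy installation also preserves surjectivity of the joint derivative. It therefore applies to the regular nonlinear charts of \cite{wang2}.

\begin{proposition}[Nonlinear repair at bounded capacity]
Let $\mathcal F:\R^d\times\R^n\to\R^m\times\R^p$ be $C^{1,1}$ near zero, with $\mathcal F(0)=0$ and surjective derivative $\left(\begin{smallmatrix}C&B\\H&\Psi\end{smallmatrix}\right)$ at zero. Let $w$ be given by Theorem~\ref{thm:greedy}. For every sufficiently small $D\in\R^p$, the equation
\[
 \mathcal F\bigl(X,\diag(w)^{1/2}Y\bigr)=(0,D)
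\]
has a solution near zero. The least squared norm of such a solution is at most $(1-\eps)^{-1}+O(\norm D)$ times that for $\mathcal F(X,Y)=(0,D)$.
\end{proposition}
\begin{proof}
We use the following part of \cite[Theorem~4.1]{wang2}. If a $C^{1,1}$ map vanishes at zero and has a surjective derivative there with compensated Gram matrix $G$, then it attains $(0,D)$ for all small $D$, at least squared norm $D^\top G^{-1}D+O(\norm D^3)$.

If $(x,y)\ne0$, surjectivity gives $\bar C^\top x+\bar H^\top y\ne0$. Since $K(w)\succ0$, the expression in braces in \eqref{eq:variational} is then positive. So the rescaled derivative is also surjective. Apply the quoted statement to both maps, and use $G(w)^{-1}\preceq(1-\eps)^{-1}G_+^{-1}$.
\end{proof}

\subsection{Faithfulness need not survive a later acquisition}
The low price of protection relies on the interface being fixed. A later feature can change which compensation is cheapest. Call an installation \emph{stably $\eps$-faithful} if the cost comparison in Definition~\ref{def:faithful} still holds whenever the same finite family of further features is appended to both interfaces.

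\begin{proposition}[Capacity under later acquisition]
The worst-case number of slots needed for stable $\eps$-faithfulness is
\[
 k^*(0,m+p,\eps)\asymp(m+p)\min\{m+p,\eps^{-2}\}.
\]
\end{proposition}
\begin{proof}
Let $\mathcal Q_w(x,y)$ be the quadratic form in braces in \eqref{eq:variational}. We show that stable faithfulness is equivalent to $\mathcal Q_w\ge(1-\eps)\mathcal Q_\one$. That inequality is ordinary faithfulness with all $m+p$ rows treated as obligations, so Theorem~\ref{thm:main} then applies.

Appending features adds the same positive semidefinite form to $\mathcal Q_w$ and $\mathcal Q_\one$, and every such form can occur. The inequality survives this addition and minimization over $x$, which proves sufficiency.

Conversely, fix $\zeta=(x_0,y)$ with $y\ne0$. Append features whose form is $\lambda$ times the squared distance to the line $\R\zeta$. At $(x,y)$ this is $\lambda$ times a positive definite form in $x-x_0$. As $\lambda\to\infty$, the two minima over $x$ converge to $\mathcal Q_w(\zeta)$ and $\mathcal Q_\one(\zeta)$. Hence $\mathcal Q_w(\zeta)\ge(1-\eps)\mathcal Q_\one(\zeta)$. Continuity covers $y=0$.
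\end{proof}
For a single obligation, $k^*(m,1,\eps)=m+1$ at every accuracy. Keeping the same lossless guarantee after arbitrary later acquisitions can require $(m+1)(m+2)/2$ slots.

\section{Discussion and conclusions}
\subsection{Protection, obligation, and capacity}
The two rates reflect the way $G(w)$ depends on the joint Gram matrix. An error in the obligation block changes the repair cost at first order. An error in the cross block moves the optimal compensation, and so changes the cost at second order. The obligation block has about $p^2/2$ free entries and the cross block has $mp$, which explains where the two rates saturate. The parallel and serial interfaces show that each effect can occur at full strength.

\subsection{Relation to earlier work}\label{sec:earlier}
The repair model and the matrices $N,L,W,G_+$ are due to Wang \cite{wang}, and the nonlinear cost expansion is from \cite{wang2}. In statistical terms, $G(w)$ is the information matrix for $p$ parameters in the presence of $m$ nuisance parameters, with the old interface acting as prior information. Proposition~\ref{prop:lossless} is the classical support bound for that problem \cite{fellman,chaloner,pukelsheim}. Theorem~\ref{thm:exact} shows that it is attained here for every $m$ and $p$.

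The closest approximation results round a design in $s$ dimensions without separating nuisance directions. Order $s/\eps^2$ points suffice for a spectral lower bound \cite{alsw}. For integer designs, the orders $s/\eps$ and $s/\eps^2$ are optimal for the average and the worst variance, respectively \cite{nst}. Lau, Wang, and Zhou obtain the factor $(1-\sqrt{(s-1)/k})^2$ with $k$ points \cite[Theorem~1.1]{lwz}. With no protection and no old interface, their bound is slightly stronger than Theorem~\ref{thm:greedy} and has the same leading term. With $s=m+p$ it spends about $4/\eps^2$ slots on each protected row, where we show that $1/\eps$ is the correct rate for large $p$ and $m\gg p/\eps$. Bartel proves support lower bounds for two-sided approximation of a whole Gram matrix \cite{bartel}. Our lower bounds concern one-sided approximation of a Schur complement with arbitrary real weights.

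Several ideas in the proofs are borrowed. The one-step estimate in Theorem~\ref{thm:greedy} is the lower barrier argument of \cite{bss}. Effective dimensions appear in related selection results \cite{cnw,dlm,cdku}. That accuracy $\sqrt\eps$ on regressors gives accuracy $\eps$ in a residual is familiar from sketched least squares \cite{sarlos,cnw}. Proposition~\ref{prop:sparsify} is a version of known sparsification results with linear constraints \cite{rr,lwzwalk,circuits}, and is proved below only for completeness. The induction in Theorem~\ref{thm:exact} is modeled on Henneberg's edge splitting in rigidity theory. The truncation and correction in Theorem~\ref{thm:sharp} resemble the construction of Kashin representations \cite{lv}.

\subsection{Limits and further questions}
The capacity is a worst-case quantity, and a particular interface may need fewer slots. The constants in Theorem~\ref{thm:main}(i) have not been optimized. We do not determine the leading constant when $\eps>0$ tends to zero as $p$ grows, or when $\eps>0$ and $p\ge2$ are fixed and $m\to\infty$. Cost is the coefficient norm of \cite{wang}, which differs from the norm of a merged weight update. All retained coefficients are written together, and the result makes no claim about the value of a repair under continued training.

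\subsection{Conclusion}
The repair benefit of any acquired family can be carried by a number of features that depends only on the two frame sizes and the permitted loss in cost. We have determined this number up to absolute constants in all regimes, exactly at zero loss, and asymptotically at each fixed loss.

\begin{thebibliography}{99}\small
\bibitem{wang} Q.~Wang. Dynamics of hidden learning structure. arXiv:2610.29054, 2026.
\bibitem{wang2} Q.~Wang. Dynamics of protected state evolution. arXiv:2611.25541, 2026.
\bibitem{pukelsheim} F.~Pukelsheim. \emph{Optimal Design of Experiments}, Chapter~8. Wiley, 1993; reprinted by SIAM, 2006.
\bibitem{alsw} Z.~Allen-Zhu, Y.~Li, A.~Singh, and Y.~Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. \emph{Math. Program.} 186:439--478, 2021.
\bibitem{nst} A.~Nikolov, M.~Singh, and U.~Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. \emph{Math. Oper. Res.} 47:847--877, 2022.
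\bibitem{lwz} L.~C.~Lau, R.~Wang, and H.~Zhou. Experimental design using interlacing polynomials. arXiv:2410.11390, 2024.
\bibitem{bss} J.~Batson, D.~A.~Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41:1704--1721, 2012.
\bibitem{cnw} M.~B.~Cohen, J.~Nelson, and D.~P.~Woodruff. Optimal approximate matrix product in terms of stable rank. \emph{ICALP}, 2016.
\bibitem{ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.
\bibitem{ds} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 317--366, 2001.
\bibitem{mp} V.~A.~Marchenko and L.~A.~Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1:457--483, 1967.
\bibitem{fellman} J.~Fellman. On the allocation of linear observations. \emph{Comment. Phys.-Math.} 44:27--78, 1974.
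\bibitem{chaloner} K.~Chaloner. Optimal Bayesian experimental design for linear models. \emph{Ann. Statist.} 12:283--300, 1984.
\bibitem{bartel} F.~Bartel. Required number of points in $L_2$ Marcinkiewicz--Zygmund inequalities. arXiv:2608.25886, 2026.
\bibitem{dlm} M.~Derezi\'nski, F.~Liang, and M.~W.~Mahoney. Bayesian experimental design using regularized determinantal point processes. \emph{AISTATS}, 2020.
\bibitem{cdku} A.~Chkifa, M.~Dolbeault, D.~Krieg, and M.~Ullrich. Constructive discretization and approximation in reproducing kernel Hilbert spaces. Preprint, 2026.
\bibitem{sarlos} T.~Sarl\'os. Improved approximation algorithms for large matrices via random projections. \emph{FOCS}, 2006.
\bibitem{rr} V.~Reis and T.~Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. \emph{SODA}, 2020.
\bibitem{lwzwalk} L.~C.~Lau, R.~Wang, and H.~Zhou. Spectral sparsification by deterministic discrepancy walk. \emph{SOSA}, 2025.
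\bibitem{circuits} \emph{How many circuits does randomized quantum synthesis need?} arXiv:2612.45680, Appendix~G.
\bibitem{lv} Yu.~Lyubarskii and R.~Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} 56:3491--3501, 2010.
\end{thebibliography}

\appendix
\section{Additional mathematical details}
\subsection{Sparsification with exact linear constraints}
The proof uses the partial coloring scheme of \cite{rr} and the potential of \cite{lwzwalk}, with a minimization in place of a walk.

\begin{proposition}[Constrained sparsification]\label{prop:sparsify}
Let $z_1,\dots,z_n\in\R^s$ satisfy $\sum_iz_iz_i^\top\preceq I$. Let $\mathcal L:\R^n\to\R^\ell$ be linear, and let $0<\gamma\le1/2$. There is $w\ge0$ with
\[
 \mathcal Lw=\mathcal L\one,\qquad
 \Bigl\lVert\sum_i(w_i-1)z_iz_i^\top\Bigr\rVert_\op\le\gamma,\qquad
 |\supp w|\le k_0:=\max\{8\ell,\ 6000^2s/\gamma^2\}.
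\]
\end{proposition}
\begin{proof}
If $s=0$, take a vertex of $\{w\ge0:\mathcal Lw=\mathcal L\one\}$. Let $s\ge1$. Suppose that the current $w$ has support size $k>k_0$ and $\sum_iw_iz_iz_i^\top\preceq2I$. For indices in the support, put
\[
 A_i=w_i\diag(z_iz_i^\top,-z_iz_i^\top),\qquad
 |A_i|=w_i\diag(z_iz_i^\top,z_iz_i^\top),\qquad A(x)=\sum_ix_iA_i.
\]
Let $\lambda=725\sqrt s/k^{3/2}$, and minimize
\[
 f(u,x)=u+\frac1k\tr\bigl((uI-A(x))^{-1}\bigr)-\lambda\norm x^2
\]
over $x\in[-1,1]^k$ with $\mathcal L((w_ix_i)_i)=0$ and $u>\norm{A(x)}_\op$. The spectrum of $A(x)$ is symmetric, so $f$ diverges as $u$ approaches this bound. It also diverges as $u\to\infty$. A minimizer $(u,x)$ therefore exists. Put $R=(uI-A(x))^{-1}$. Stationarity in $u$ gives $\tr R^2=k$, and hence $\tr R\le\sqrt{2sk}$.

Since $\sum_i|A_i|\preceq2I$, Markov's inequality shows that all but at most $k/4$ indices satisfy
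\begin{equation}
 \tr(R^2|A_i|)\le16,\qquad\tr(R|A_i|)\le16\sqrt{2s/k}.\label{eq:light}
\end{equation}
The Hessian in $x$ of the middle term of $f$ is the positive semidefinite form
$\mathcal H(y)=\frac2k\tr(RA(y)RA(y)R)$. The matrix $R$ is block diagonal, and each block of $A_i$ has rank at most one. For an index satisfying \eqref{eq:light}, this gives
\[
 \mathcal H(e_i)\le\frac2k\tr(R^2|A_i|)\tr(R|A_i|)\le\frac{512\sqrt{2s}}{k^{3/2}}<\lambda.
\]

Suppose that more than $k/2$ coordinates have $|x_i|<1$. Those that also satisfy \eqref{eq:light} form a set $J$ with $|J|>k/4>2\ell$. The directions supported on $J$ that respect the linear constraints form a space of dimension at least $|J|/2$. The trace of $\mathcal H$ on this space is less than $\lambda|J|$. Some unit direction in it therefore has $\mathcal H(y)<2\lambda$. The second derivative of $f$ along this feasible line is negative, contradicting minimality. Thus at least $k/2$ coordinates of $x$ equal $\pm1$.

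Comparison with the feasible point $(\sqrt{2s/k},0)$ gives
\[
 \norm{A(x)}_\op<u\le2\sqrt{2s/k}+\lambda k\le728\sqrt{s/k}.
\]
After replacing $x$ by $-x$ if necessary, at least $k/4$ coordinates equal $-1$. The update $w_i\leftarrow w_i(1+x_i)$ preserves nonnegativity and $\mathcal Lw$. It leaves at most $3k/4$ nonzero weights, and changes $\sum_iw_iz_iz_i^\top$ by at most $728\sqrt{s/k}$ in operator norm.

Start from $w=\one$ and repeat while the support exceeds $k_0$. At every stage the accumulated change is at most
\[
 728\sqrt{s/k_0}\sum_{j\ge0}(3/4)^{j/2}\le6000\sqrt{s/k_0}\le\gamma.
\]
This maintains the hypothesis $\sum_iw_iz_iz_i^\top\preceq2I$ and proves the proposition.
\end{proof}
\end{document}
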